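\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newcommand{\lb}{\bar\lambda}
\newcommand{\eb}{\bar e}
\newcommand{\SI}{\prec_{\rm SI}}

\title{An elementary proof of Kochar's dependence comparison for order
statistics in the proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent exponential random variables $X_1,\ldots,X_n$ with
positive hazard rates whose average is $\lb$, and independent exponential
random variables $Y_1,\ldots,Y_n$ with common hazard rate $\lb$.
{\em Kochar} (2022) showed that, for $2\le i\le n$, $Y_{i:n}$ is more
stochastically increasing in $Y_{1:n}$ than $X_{i:n}$ is in $X_{1:n}$. His
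proof rests on a star ordering theorem of {\em Yu} (2021), which in turn rests
on a unique crossing theorem for gamma convolutions. We give a short,
self-contained proof whose only tool beyond calculus and basic probability is
Newton's inequality for elementary symmetric functions. The idea is to cap the
hazard rates at a common level and to differentiate the quantiles with respect
to the cap. We also recover the dispersive ordering of the generalized spacings
of the two samples, and the dependence comparison for independent continuous
random variables with proportional hazards.
\end{abstract}

\section{Introduction}

Order statistics of independent observations are positively dependent, and one
may ask how heterogeneity of the observations affects the strength of this
dependence. Random samples provide a natural benchmark, because the copula of
two of their order statistics is the same for every continuous parent
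distribution; see {\em Av\'erous, Genest and Kochar} (2005). Background on
dependence orderings can be found in Chapter 2 of {\em Joe} (1997).

Let $X_1,\ldots,X_n$ be independent exponential variables with hazard rates
$\lambda_1,\ldots,\lambda_n>0$, and let $Y_1,\ldots,Y_n$ be independent
exponential variables with hazard rate $\lb=(\lambda_1+\cdots+\lambda_n)/n$.
{\em Sathe} (1988) found that the correlation of $X_{1:n}$ and $X_{i:n}$ never
exceeds that of $Y_{1:n}$ and $Y_{i:n}$. A margin-free counterpart, in the more
stochastically increasing (SI) ordering, is
\begin{equation}\label{main}
(X_{i:n}\,|\,X_{1:n})\SI(Y_{i:n}\,|\,Y_{1:n}),\qquad 2\le i\le n.
\end{equation}
{\em Genest, Kochar and Xu} (2009) obtained \eqref{main} for $i=n$, and
{\em Kochar} (2022) obtained it for all $i$.

Kochar's argument, the only earlier proof of the general case known to us,
combines the star ordering of spacings due to {\em Yu} (2021) with their
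stochastic ordering due to {\em Kochar and Rojo} (1996). This gives a
dispersive ordering, which a result of {\em Khaledi and Kochar} (2005) turns
into \eqref{main}. The difficulty lies in Yu's theorem that
$Y_{k:n}\le_*X_{k:n}$, previously proved by {\em Kochar and Xu} (2009, 2011)
for $k=n$ and for samples with only two different rates. Yu proceeds by
induction on $k$. He uses the variation diminishing property of totally
positive kernels, follows a crossing point of two distribution functions as an
auxiliary rate varies, and appeals to two theorems on weighted sums of gamma
variables: a majorization inequality from {\em Yu} (2011) and a unique crossing
theorem from {\em Yu} (2016).

We replace this machinery by one differentiation. Cap all the rates at a level
$c$. As $c$ moves from the smallest rate to the largest, a homogeneous sample
turns into the given one, and at each stage only the currently largest rates
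are moving. For such a move, Newton's inequality shows that the logarithmic
derivative of the $u$th quantile of an order statistic increases with $u$.
Integration in $c$ gives the star ordering.

This argument, in Lemmas \ref{ratio} and \ref{star}, is our contribution; the
theorems are Kochar's. The passage from the star ordering to \eqref{main}
follows the earlier papers, whose ideas are credited where they occur. We carry
it out in full, so none of the results mentioned above is assumed.

Section 2 fixes notation and recalls the classical facts that we need. The
lemmas and theorems are proved in Section 3.

\section{Preliminaries}

The words increasing and decreasing are used in the weak sense, and $F^{-1}$
denotes the left-continuous inverse of a distribution function $F$.

For a pair $(U,V)$ of continuous random variables, let $\xi_p$ be the $p$th
quantile of $U$ and $H_x$ the conditional distribution function of $V$ given
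$U=x$. Put
$$
K^{U,V}_{p,q}(u)=H_{\xi_q}\bigl(H_{\xi_p}^{-1}(u)\bigr),
\qquad 0<p\le q<1,\quad 0<u<1 .
$$

\begin{defn}
We write $(V_1|U_1)\SI(V_2|U_2)$, and call $V_2$ {\em more stochastically
increasing} in $U_2$ than $V_1$ is in $U_1$, if
$K^{U_2,V_2}_{p,q}(u)\le K^{U_1,V_1}_{p,q}(u)$ for all such $p,q,u$.
\end{defn}

For a vector $x=(x_1,\ldots,x_d)$ of positive numbers, let $e_r(x)$ be its
$r$th elementary symmetric function, with $e_0=1$ and with $e_r=0$ for $r<0$ or
$r>d$. For $0\le r\le d$ let $\eb_r=e_r/\binom dr$. We write $x^{(l)}$ for $x$
without its $l$th coordinate. {\em Newton's inequality} ({\em Hardy, Littlewood
and P\'olya}, 1952, Theorem 51) states that
$$
\eb_{r-1}\,\eb_{r+1}\le \eb_r^{\,2},\qquad 1\le r<d .
$$
Thus the ratios $\eb_{r+1}/\eb_r$ decrease with $r$, starting from $\eb_1$, and
\begin{equation}\label{N1}
\eb_{r+1}\le\eb_1\eb_r\quad(0\le r<d),\qquad
\eb_r\le\eb_1^{\,r}\quad(1\le r\le d).
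\end{equation}
As the binomial coefficients are log-concave, we also have
$e_{r-1}e_{r+1}\le e_r^2$ for all $r$. The identity
$e_r(x)=e_r(x^{(l)})+x_le_{r-1}(x^{(l)})$ then gives, for $1\le r\le d+1$,
\begin{equation}\label{N2}
\frac{\partial}{\partial x_l}\,\frac{e_r(x)}{e_{r-1}(x)}
=\frac{e_{r-1}(x^{(l)})^2-e_r(x^{(l)})\,e_{r-2}(x^{(l)})}{e_{r-1}(x)^2}\ge0 .
\end{equation}

Finally we recall two consequences of the lack of memory of the exponential
variables $X_1,\ldots,X_n$. Put $X_{0:n}=0$, and for $0\le r<n$ let
$A_r=\{l:X_l>X_{r:n}\}$ be the set of survivors of the $r$th failure.
\begin{itemize}
\item[(M1)] Given $X_{r:n}$ and $A_r=A$, the residual lifetimes $X_l-X_{r:n}$,
$l\in A$, are independent exponential variables with rates
$\lambda_A=(\lambda_l)_{l\in A}$. In particular, the next failure has index $l$
with probability $\lambda_l/e_1(\lambda_A)$.
\item[(M2)] $X_{1:n}$ is exponential with rate $n\lb$ and is independent of
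$X_{i:n}-X_{1:n}$ (see {\em Kochar and Korwar}, 1996).
\end{itemize}
To see (M1), condition on the variables outside $A$: the event $A_r=A$ says
that each variable in $A$ exceeds their maximum. For (M2), note that
$P(X_{1:n}=X_l>x)=(\lambda_l/n\lb)\,e^{-n\lb x}$. So $X_{1:n}$ is independent
of $A_1$, and hence, by (M1), of the residual lifetimes.

\section{Main results}

We use two orderings of variability.

\begin{defn}
Let $S$ and $T$ be positive random variables with distribution functions $F_S$
and $F_T$. We write $S\le_{disp}T$ ({\em dispersive order}) if
$F_T^{-1}-F_S^{-1}$ is increasing on $(0,1)$, and $S\le_*T$ ({\em star order})
if $F_T^{-1}/F_S^{-1}$ is increasing on $(0,1)$.
\end{defn}

Fix $1\le k\le m$. Let $Z_1,\ldots,Z_m$ be independent exponential variables
with rates $0<\mu_1\le\cdots\le\mu_m$, and let $F_\mu$ and $f_\mu$ be the
distribution function and the density of $Z_{k:m}$. For $t>0$ put
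$q_l=e^{-\mu_lt}$ and $z_l=e^{\mu_lt}-1$, and let $N_l$ count the variables
other than $Z_l$ that are at most $t$. Then $F_\mu(t)$ is a polynomial in
$q_1,\ldots,q_m$, and for each $l$,
$$
F_\mu(t)=P(N_l\ge k)+(1-q_l)\,P(N_l=k-1),
$$
where neither probability involves $q_l$. By the chain rule,
\begin{equation}\label{deriv}
\frac{\partial F_\mu(t)}{\partial\mu_l}=t\,w_l(t),\qquad
f_\mu(t)=\sum_{l=1}^m\mu_l\,w_l(t),
\end{equation}
where
$$
w_l(t)=q_l\,P(N_l=k-1)=q_1\cdots q_m\,e_{k-1}(z^{(l)})>0 .
$$
The first lemma uses the fact that $\mu_m$ is a largest rate.

\begin{lemma}\label{ratio}
For each $l$, the ratio $w_l(t)/w_m(t)$ is increasing in $t>0$.
\end{lemma}

\begin{proof}
The ratio is $1$ if $k=1$ or $l=m$, so let $k\ge2$ and $l<m$. Each
$y_h=z_h/z_m$ lies in $(0,1]$ and is decreasing in $t$, because
$$
t\,\frac{d}{dt}\log y_h
=\frac{\mu_ht}{1-e^{-\mu_ht}}-\frac{\mu_mt}{1-e^{-\mu_mt}}
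$$
and $x/(1-e^{-x})$ is increasing. Let $\tilde y=(y_h)_{h\ne l,m}$. By
\eqref{N2}, $\rho=e_{k-1}(\tilde y)/e_{k-2}(\tilde y)\ge0$ is decreasing in $t$
as well. Since $e_{k-1}$ is homogeneous and $y_m=1$,
$$
\frac{w_l}{w_m}=\frac{e_{k-1}(y^{(l)})}{e_{k-1}(y^{(m)})}
=\frac{e_{k-1}(\tilde y)+e_{k-2}(\tilde y)}
      {e_{k-1}(\tilde y)+y_l\,e_{k-2}(\tilde y)}
=1+\frac{1-y_l}{\rho+y_l}.
$$
The last fraction has a nonnegative increasing numerator and a positive
decreasing denominator.
\end{proof}

Let $G$ and $g$ denote $F_\mu$ and $f_\mu$ when all $m$ rates equal $1$, and
define $J$ on $(0,1)$ by $J(G(s))=s\,g(s)$. As $g(s)$ is proportional to
$(1-e^{-s})^{k-1}e^{-(m-k+1)s}$,
\begin{equation}\label{concave}
J'(G(s))=1+\frac{s\,g'(s)}{g(s)}=1+(k-1)\frac{s}{e^s-1}-(m-k+1)s .
\end{equation}
This decreases with $s$, so $J$ is concave.

The next lemma is the star ordering theorem of {\em Yu} (2021). The general
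device of comparing quantiles by differentiating them in a parameter goes back
to {\em Saunders and Moran} (1978).

\begin{lemma}\label{star}
The ratio $F_\mu^{-1}/G^{-1}$ is increasing on $(0,1)$, and hence
\begin{equation}\label{Jineq}
t\,f_\mu(t)\le J(F_\mu(t)),\qquad t>0 .
\end{equation}
\end{lemma}

\begin{proof}
For $\mu_1\le c\le\mu_m$ consider the capped rates $\nu_l=\min(\mu_l,c)$, of
which $\nu_m$ is a largest, and let $Q_c=F_\nu^{-1}$. Then
$Q_{\mu_1}=G^{-1}/\mu_1$ and $Q_{\mu_m}=F_\mu^{-1}$. Since $f_\nu>0$ on
$(0,\infty)$, the implicit function theorem shows that each quantile is a
smooth function of $\nu$. So $Q_c(u)$ is continuous and piecewise smooth
in $c$.

Suppose that $c$ is not one of the $\mu_l$, and let $b(c)$ be the number of $l$
with $\mu_l>c$. Exactly these $b(c)$ capped rates move with $c$. They all equal
$\nu_m$, so they have $w_l=w_m$, where the $w$'s are now computed from $\nu$.
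Differentiating $F_\nu(Q_c(u))=u$ by means of \eqref{deriv}, we get
$$
\frac{\partial}{\partial c}\log Q_c(u)
=-\,\frac{b(c)}{\sum_{l=1}^m\nu_l\,w_l(t)/w_m(t)},\qquad t=Q_c(u).
$$
By Lemma \ref{ratio}, the right side is increasing in $t$, and therefore
in $u$. Integrating over $c$ from $\mu_1$ to $\mu_m$, we find that
$\log F_\mu^{-1}(u)-\log G^{-1}(u)$ is increasing in $u$. Its derivative at
$u=F_\mu(t)$ is $1/(tf_\mu(t))-1/J(u)$, which gives \eqref{Jineq}.
\end{proof}

We turn to the spacings. As in {\em Yu} (2021), we write a spacing as a mixture
and examine it at the origin. The preservation of the star order by such
mixtures is due to {\em Xu and Balakrishnan} (2012), and the passage from star
order to dispersive order goes back to {\em Deshpande and Kochar} (1983). With
\eqref{Jineq}, each of these two steps takes one line.

\begin{theorem}\label{disp}
Let $X_1,\ldots,X_n$ be independent exponential variables with positive rates
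$\lambda_1,\ldots,\lambda_n$, distinct or not, and let $Y_1,\ldots,Y_n$ be
independent exponential variables with the average rate $\lb$. Then
$$
Y_{j:n}-Y_{i:n}\le_{disp}X_{j:n}-X_{i:n},\qquad 1\le i<j\le n .
$$
\end{theorem}

\begin{proof}
Take $m=n-i$ and $k=j-i$. By (M1), $Y_{j:n}-Y_{i:n}$ has distribution function
$G(\lb t)$, while that of $X_{j:n}-X_{i:n}$ is the finite mixture
$F=\sum_A\pi_AF_{\lambda_A}$, where $|A|=m$ and $\pi_A=P(A_i=A)$. By
\eqref{Jineq} and the concavity of $J$,
$$
t\,F'(t)\le\sum_A\pi_A\,J(F_{\lambda_A}(t))\le J(F(t)),\qquad t>0 .
$$
In terms of $\psi=G^{-1}\circ F$ this says that $t\psi'(t)\le\psi(t)$. Hence
$\psi(t)/t$ is decreasing, and
\begin{equation}\label{slope}
\psi'(t)\le\frac{\psi(t)}{t}\le L:=\lim_{s\downarrow0}\frac{\psi(s)}{s}.
\end{equation}

It remains to bound $L$. As $t\downarrow0$, we have
$F_\mu(t)=q_1\cdots q_m\sum_{r\ge k}e_r(z)\sim e_k(\mu)\,t^k$. Applying this to
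both sides of $G(\psi(t))=F(t)$ gives $L^k=E\,\eb_k(\lambda_{A_i})$. Now let
$0\le r<i$ and $|A|=d=n-r$, so that $d>k$. By (M1) and \eqref{N1},
\begin{align*}
E\bigl[\eb_k(\lambda_{A_{r+1}})\mid A_r=A\bigr]
&=\sum_{l\in A}\frac{\lambda_l\,e_k(\lambda_{A\setminus\{l\}})}
                    {e_1(\lambda_A)\binom{d-1}{k}}
 =\frac{(k+1)\,e_{k+1}(\lambda_A)}{e_1(\lambda_A)\binom{d-1}{k}}\\
&=\frac{\eb_{k+1}(\lambda_A)}{\eb_1(\lambda_A)}\le\eb_k(\lambda_A).
\end{align*}
Taking expectations for $r=0,\ldots,i-1$ and using \eqref{N1} once more, we
obtain $L^k\le\eb_k(\lambda_1,\ldots,\lambda_n)\le\lb^k$. So \eqref{slope}
yields
\begin{equation}\label{lip}
\psi'(t)\le\lb,\qquad t>0 .
\end{equation}
Thus $t-\psi(t)/\lb$ is increasing. Putting $t=F^{-1}(u)$ shows that
$F^{-1}(u)-G^{-1}(u)/\lb$ is increasing, as asserted.
\end{proof}

The main theorem follows. The deduction is a special case of the idea of
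{\em Khaledi and Kochar} (2005), written out directly.

\begin{theorem}\label{dep}
Under the assumptions of Theorem \ref{disp},
$$
(X_{i:n}\,|\,X_{1:n})\SI(Y_{i:n}\,|\,Y_{1:n}),\qquad 2\le i\le n .
$$
\end{theorem}

\begin{proof}
Let $F$, $G$ and $\psi$ be as in the preceding proof, for the spacing
$X_{i:n}-X_{1:n}$, and set $\psi(t)=0$ for $t\le0$. Then $\psi$ is continuous
and $F=G\circ\psi$ on the whole line. By \eqref{lip},
$\psi(t)-\lb\delta\le\psi(t-\delta)$ for all real $t$ and all $\delta\ge0$.

By (M2), $X_{1:n}$ and $Y_{1:n}$ have the same quantiles $\xi_p$. Also by (M2),
given that the sample minimum is $x$, the conditional distribution functions of
$X_{i:n}$ and $Y_{i:n}$ at $v$ are $F(v-x)$ and $G(\lb(v-x))$, respectively.
Let $0<p\le q<1$ and $0<u<1$. Put $\delta=\xi_q-\xi_p$ and $t=F^{-1}(u)$, so
that $G^{-1}(u)=\psi(t)$. Then
\[
K^{Y_{1:n},Y_{i:n}}_{p,q}(u)=G\bigl(\psi(t)-\lb\delta\bigr)
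\le G\bigl(\psi(t-\delta)\bigr)=F(t-\delta)=K^{X_{1:n},X_{i:n}}_{p,q}(u).
\qedhere
\]
\end{proof}

The change of time scale used by {\em Genest, Kochar and Xu} (2009) carries the
result over to the proportional hazards model.

\begin{theorem}\label{phr}
Let $X_1,\ldots,X_n$ be independent with
$P(X_l>t)=\{1-F_0(t)\}^{\lambda_l}$, where $F_0$ is a continuous distribution
function and $\lambda_1,\ldots,\lambda_n>0$. Let $Y_1,\ldots,Y_n$ be a random
sample from any continuous distribution function $G_0$. Then
$$
(X_{i:n}\,|\,X_{1:n})\SI(Y_{i:n}\,|\,Y_{1:n}),\qquad 2\le i\le n .
$$
\end{theorem}

\begin{proof}
The two samples are obtained, in distribution, from those of Theorem \ref{dep}
by applying $x\mapsto F_0^{-1}(1-e^{-x})$ and
$x\mapsto G_0^{-1}(1-e^{-\lb x})$, respectively. These maps are
left-continuous, and they are strictly increasing because $F_0$ and $G_0$ are
continuous. Such a map $T$ sends order statistics to order statistics and
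quantiles, conditional or not, to quantiles. Moreover $T(V)\le T(v)$ if and
only if $V\le v$. Hence $K^{T(U),T(V)}_{p,q}=K^{U,V}_{p,q}$, and
Theorem \ref{dep} applies.
\end{proof}

The more SI ordering is known to imply the pointwise ordering of copulas; see
Chapter 2 of {\em Joe} (1997). In the setting of Theorem \ref{phr}, therefore,
Kendall's $\tau$ and Spearman's $\rho$ of $(X_{1:n},X_{i:n})$ are at most those
of $(Y_{1:n},Y_{i:n})$, as {\em Kochar} (2022) observed.

\end{document}
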